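# Auxiliary principle technique and iterative algorithm for a perturbed system of multi-valued mixed quasi-equilibrium-like problems on nonconvex sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

Rahaman, Pang, Ishtyak and Ahmad solved a quadratically perturbed system of multi-valued mixed quasi-equilibrium-like problems on closed convex subsets of Hilbert spaces. We study this system on arbitrary closed sets, with bifunctions that need not be convex. We keep hypotheses of strong monotonicity, semicontinuity and Lipschitz continuity, and we weaken their smallness condition to a spectral radius condition. The coupling terms are assumed to be given on closed convex supersets of the constraint sets and to be affine in the test variable. Under these assumptions a dual form of the auxiliary principle iteration converges strongly at a linear rate. Its limit solves the system under a boundary condition that is automatic in the convex case. If the coupling terms are single-valued, the limit solves the system whenever a solution exists. Examples show that the constants are optimal. For strongly monotone Lipschitz variational inequalities on prox-regular sets, we also find the exact threshold for solvability when the perturbation parameter is less than half the modulus of monotonicity.

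**MSC:** 47H05; 47J20; 49J40; 65K15; 90C33

**Keywords:** quasi-equilibrium-like problem; perturbed system; nonconvex set; auxiliary principle; convergence

## 1 Introduction

Variational inequalities describe constrained equilibria in mechanics, economics and optimization. Their extensions include the variational-like inequalities of Parida *et al.* [1] and the equilibrium problems of Blum and Oettli [2]. Projection methods adapt poorly to these problems, and the usual substitute is the auxiliary principle of Glowinski *et al.* [3]. It was applied to systems by Kazmi and Khan [4], Ding [5], Mahdioui and Chadli [6], and Qiu *et al.* [7]. In 2017, Rahaman *et al.* [8] added a quadratic perturbation to a multi-valued system and proved that their iteration converges strongly to a solution [8, Theorem 4.1]. In all these works the constraint sets are convex.

Under the convexity hypotheses of [8], a nonnegative perturbation does not change the solutions (Remark 2.2). On nonconvex sets it does, and there the results closest to ours are of three kinds. Bounkhel *et al.* [9] and Noor [10] treated variational inequalities on uniformly prox-regular sets [11], which have no re-entrant corners. Martin [12], Clarke *et al.* [13] and Lim [14] obtained zeros and fixed points on nonconvex sets under inwardness conditions, which forbid the operator to press against the constraint. Cornet and Czarnecki [15] used topological methods, in finite dimensions and for convex-valued mappings.

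In this article we extend [8, Theorem 4.1] to closed sets that need not be convex, prox-regular or compact, and to operators that need not be inward. We replace each auxiliary problem by a dual problem whose solution set is always nonempty and convex. Under Assumption (A) below and a spectral radius condition, the resulting iteration converges, and one boundary condition ensures that its limit is a solution (Theorem 4.1). For variational inequalities with forces bounded on bounded sets, this condition holds if

$$\text{normal force}\times\text{curvature}\le 2\times\text{perturbation parameter}.$$

Convexity makes the second factor zero, and inwardness makes the first nonpositive. Theorem 4.2 treats nonaffine kernels and data given only on the constraint sets, provided that the auxiliary problems satisfy the boundary condition. Corollary 4.1 recovers the theorem of [8] under weaker hypotheses, and Section 5 concerns sharpness.

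Several ingredients are classical. We use the arguments of Minty [16] and Debrunner and Flor [17], the selections of Nadler [18], and the matrix comparison of Perov [19]; see [20] for recent work on the latter. Our boundary condition adapts the diagonal convexity of Zhou and Chen [21], with nearest points used in the spirit of [13].

## 2 Preliminaries and formulation of problem

Let $I=\{1,2\}$. For $i\in I$, let $H_i$ be a real Hilbert space, $X_i\subset H_i$ a closed convex set, and $K_i\subset X_i$ a nonempty closed set. Put $X=X_1\times X_2$ and $K=K_1\times K_2$. We write $\mathrm{CB}(H_i)$ for the nonempty closed bounded subsets of $H_i$, and $\mathcal D$ for the Hausdorff metric. Inequalities between vectors are componentwise.

The data are numbers $\alpha_i\ge0$ and mappings

$$N_i:H_i\times H_i\to\mathbb R,\quad M_i:H_i\times H_i\to H_i,\quad \eta_i:X_i\times X_i\to H_i,\quad \phi_i:X_i\times X_i\to\mathbb R,$$

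together with mappings $A_i,T_i,S_i,B_i$ from $K_i,X_1,X_2,X$, respectively, into $\mathrm{CB}(H_i)$. A *state over* $x\in X$ is a tuple $\omega=(x,(u_i,v_i,w_i)_{i\in I})$ with $u_i\in T_i(x_1)$, $v_i\in S_i(x_2)$ and $w_i\in B_i(x)$. We put $q_i=M_i(u_i,v_i)+w_i$.

The problem is to find a state $\omega$ over some $x\in K$, and $z_i\in A_i(x_i)$, such that for all $i\in I$ and $y\in K_i$,

$$\begin{aligned}\Theta_i(\omega,z_i;y):={}&N_i(z_i,\eta_i(y,x_i))+\langle q_i,\eta_i(y,x_i)\rangle\\&+\phi_i(x_i,y)-\phi_i(x_i,x_i)+\alpha_i\|y-x_i\|^2\ge0.\end{aligned}\tag{1}$$

**Assumption (A)** For each $i\in I$ the following hold.

- **(A1)** $N_i$ is upper semicontinuous, $A_i$ is lower semicontinuous, and for $t,y\in K_i$, $z\in A_i(t)$, $z'\in A_i(y)$,
$$N_i(z,\eta_i(y,t))+N_i(z',\eta_i(t,y))\le-\varrho_i\|t-y\|^2.$$
- **(A2)** $\eta_i$ is continuous and affine in its first argument, $\eta_i(y,t)=-\eta_i(t,y)$, and $\|\eta_i(y,t)\|\le\kappa_i\|y-t\|$.
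- **(A3)** $\phi_i$ is lower semicontinuous in its second argument, and $\phi_i(t,\cdot)-\phi_i(t',\cdot)$ is affine and $\gamma_i\|t-t'\|$-Lipschitz for all $t,t'\in X_i$.
- **(A4)** $T_i$ and $S_i$ are $\mathcal D$-Lipschitz with constants $\delta_i$ and $\tau_i$, and
$$\|M_i(u,v)-M_i(u',v')\|\le\mu_i\|u-u'\|+\xi_i\|v-v'\|,$$
$$\mathcal D(B_i(x),B_i(x'))\le\zeta_i\|x_1-x_1'\|+\nu_i\|x_2-x_2'\|.$$

Neither $N_i$ nor $\phi_i$ is assumed to be convex. A basic special case is $N_i(z,h)=\langle z,h\rangle$, $\eta_i(y,t)=y-t$, $\phi_i=0$. Then (1) is the system of variational inequalities

$$\langle G_i,y-x_i\rangle+\alpha_i\|y-x_i\|^2\ge0\quad(y\in K_i),\qquad G_i=z_i+q_i.\tag{2}$$

**Remark 2.1** In [8], the kernel and the perturbation are evaluated at $f_i(y)$ and $f_i(x_i)$, where $\|f_i(y)-f_i(t)\|\ge\beta_i\|y-t\|$ with $\beta_i>0$. If such an $f_i$ is continuous, it is a homeomorphism of $K_i$ onto the closed set $f_i(K_i)$. Taking $f_i(x_i)$ as the unknown gives a system of the form (1).

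**Remark 2.2** Let $h$ be a convex function on a convex set, with $h(x)=0$ and $h(y)+\alpha\|y-x\|^2\ge0$ for all $y$. Testing at $x+\lambda(y-x)$ gives $\lambda h(y)+\alpha\lambda^2\|y-x\|^2\ge0$ for $0<\lambda<1$, so $h\ge0$. Hence, in the setting of [8], all $\alpha_i\ge0$ give the same solutions.

**Definition 2.1** A *minorant* of $h:K_i\to\mathbb R$ is a continuous affine function $a:X_i\to\mathbb R$ with $a\le h$ on $K_i$. The *envelope* $\widehat h:X_i\to[-\infty,+\infty]$ is the supremum of all minorants, with $\sup\emptyset=-\infty$. Envelopes are always taken in the last variable.

**Definition 2.2** The system satisfies the *boundary condition* at $c\in X$ if for every $\epsilon>0$ there is $x\in K$ such that

$$\|x_i-c_i\|\le d(c_i,K_i)+\epsilon,\qquad\widehat\Theta_i(\omega,z;c_i)\ge-\epsilon\tag{3}$$

for all $i\in I$, all states $\omega$ over $x$, and all $z\in A_i(x_i)$.

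If $c_i=\sum_j\lambda_jy_j$ is a convex combination of points of $K_i$, then (3) implies $\sum_j\lambda_j\Theta_i(\omega,z;y_j)\ge-\epsilon$. This is the inequality of diagonal convexity [21], with the barycenter moved to an almost nearest feasible point.

**Definition 2.3** A unit vector $e$ is a *proximal normal* to $K_i$ at $t\in K_i$ if, for some $k\ge0$,

$$2\langle e,y-t\rangle\le k\|y-t\|^2\quad(y\in K_i).$$

The least such $k$ is the *curvature* $k_i(t,e)$.

**Proposition 2.1** *The boundary condition holds at every point of $X$ in each of the following cases.*

(i) *Each $K_i$ is convex, and each $\Theta_i(\omega,z;\cdot)$ is convex, lower semicontinuous and zero at $x_i$.*

(ii) *There are numbers $\alpha_i'\ge0$ with the following property. For every $i$, every state $\omega$ over $x\in K$ and every $z\in A_i(x_i)$, there is $G\in H_i$ such that*

$$\Theta_i(\omega,z;y)\ge\langle G,y-x_i\rangle+\alpha_i'\|y-x_i\|^2\quad(y\in K_i)$$

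*and*

$$\langle-G,e\rangle\,k_i(x_i,e)\le2\alpha_i'\quad\text{for every unit proximal normal }e\text{ at }x_i.\tag{4}$$

*Moreover, these vectors $G$ stay bounded when $x$ stays bounded.*

For (2), one takes $G=G_i$ and $\alpha_i'=\alpha_i$ in (ii).

*Proof* (i) Let $x_i$ be the projection of $c_i$ onto $K_i$. Extended by $+\infty$ outside $K_i$, the function $\Theta_i(\omega,z;\cdot)$ is the supremum of its continuous affine minorants on $H_i$. Thus its envelope at $c_i$ is $0$ if $c_i\in K_i$, and $+\infty$ otherwise.

(ii) The points that have a nearest point in a given nonempty closed subset of a Hilbert space are dense [22]. Given $0<\epsilon'<1$, choose $c_i'\in H_i$ with $\|c_i'-c_i\|\le\epsilon'$ and with a nearest point $x_i\in K_i$. Then $\|x_i-c_i\|\le d(c_i,K_i)+2\epsilon'$.

Fix a state $\omega$ over $x$, an element $z\in A_i(x_i)$, and the corresponding $G$. If $c_i'=x_i$, put $G'=G$. Otherwise $e=(c_i'-x_i)/\|c_i'-x_i\|$ is a proximal normal, and we put

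$$G'=G+\lambda e,\qquad\lambda=\max\{0,\langle-G,e\rangle\}.$$

By (4), $\lambda\langle e,y-x_i\rangle\le\alpha_i'\|y-x_i\|^2$ on $K_i$. In both cases $\langle G',\cdot-x_i\rangle$ is therefore a minorant, $\|G'\|\le\|G\|$, and $\langle G',c_i'-x_i\rangle\ge0$. It follows that $\widehat\Theta_i(\omega,z;c_i)\ge-\epsilon'\|G\|$. Since $\|G\|$ is bounded independently of $\epsilon'$, this gives (3) for small $\epsilon'$. □

The next lemma is a strongly monotone form of the lemma of Debrunner and Flor [17].

**Lemma 2.1** *Let $Y$ be a nonempty closed convex subset of a Hilbert space, and let $m>0$. Consider a family of pairs $(t,a)$, with $t\in Y$ and $a:Y\to\mathbb R$ continuous and affine. Suppose that any two pairs, distinct or not, satisfy*

$$a(t')+a'(t)\le-m\|t-t'\|^2.$$

*Then some $c\in Y$ satisfies $a(c)+m\|c-t\|^2\le0$ for every pair $(t,a)$.*

*Proof* Each inequality defines a closed convex subset of $Y$. This subset is bounded, because $a$ is bounded below by a continuous affine function on the whole space. By weak compactness, it suffices to treat finitely many pairs $(t_j,a_j)$. For a convex combination $c=\sum_j\lambda_jt_j$,

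$$\sum_j\lambda_j\bigl[a_j(c)+m\|c-t_j\|^2\bigr]=\frac12\sum_{j,l}\lambda_j\lambda_l\bigl[a_j(t_l)+a_l(t_j)+m\|t_j-t_l\|^2\bigr]\le0.$$

So $c$ satisfies the $j$th inequality for some $j$ with $\lambda_j>0$. The KKM lemma, applied on the simplex of weights, completes the proof. □

Let $\theta>1$. We call $\omega'$ a *$\theta$-successor* of $\omega$ if $\|u_i'-u_i\|\le\theta\,\mathcal D(T_i(x_1'),T_i(x_1))$ for $i\in I$, and likewise for $v_i$ and $w_i$. Every state has a $\theta$-successor over every $x'\in X$ [18].

## 3 Formulation of the auxiliary system and existence result

Fix $\rho_i>0$ and $\sigma_i$-Lipschitz mappings $g_i:X_i\to H_i$ such that, for some $\varepsilon_i\ge0$,

$$\langle g_i(t)-g_i(y),\eta_i(t,y)\rangle\ge-\varepsilon_i\|t-y\|^2.$$

The choice $g_i=0$, $\sigma_i=\varepsilon_i=0$ is allowed. For a state $\omega$ over $x\in X$, and for $t,y\in K_i$ and $z\in A_i(t)$, put

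$$\begin{aligned}F_i^\omega(z;t,y)={}&N_i(z,\eta_i(y,t))+\bigl\langle q_i+\rho_i^{-1}(g_i(t)-g_i(x_i)),\eta_i(y,t)\bigr\rangle\\&+\phi_i(x_i,y)-\phi_i(x_i,t)+\alpha_i\|y-t\|^2.\end{aligned}$$

The auxiliary system of [8] asks that $F_i^\omega(z;t,\cdot)\ge0$ on $K_i$. If $x\in K$, then $F_i^\omega(z;x_i,\cdot)=\Theta_i(\omega,z;\cdot)$.

By (A1) and (A2),

$$F_i^\omega(z;t,y)+F_i^\omega(z';y,t)\le-m_i\|t-y\|^2,\qquad m_i:=\varrho_i-2\alpha_i-\varepsilon_i/\rho_i.\tag{5}$$

For two states, the difference $\Delta_i=F_i^{\omega'}-F_i^\omega$ does not depend on $z$, and its formula defines it on all of $X_i\times X_i$. By (A2) and (A3), it is antisymmetric in $(t,y)$, continuous and affine in $y$, and

$$|\Delta_i(t,y)|\le D_i(\omega,\omega')\|y-t\|,\tag{6}$$

where

$$D_i(\omega,\omega')=\kappa_i\|q_i'-q_i\|+(\kappa_i\sigma_i/\rho_i+\gamma_i)\|x_i'-x_i\|.$$

When $m_1,m_2>0$, define the matrix $J=(L_{ij}/m_i)$ by

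$$(L_{ij})=\begin{pmatrix}\kappa_1(\sigma_1/\rho_1+\mu_1\delta_1+\zeta_1)+\gamma_1&\kappa_1(\xi_1\tau_1+\nu_1)\\ \kappa_2(\mu_2\delta_2+\zeta_2)&\kappa_2(\sigma_2/\rho_2+\xi_2\tau_2+\nu_2)+\gamma_2\end{pmatrix}.$$

If $\omega'$ is a $\theta$-successor of $\omega$, then (A4) gives

$$D_i(\omega,\omega')\le\theta m_i(Js)_i,\qquad s=(\|x_j'-x_j\|)_{j\in I}.\tag{7}$$

On a nonconvex set the auxiliary system may have no solution, so we pass to a dual problem. For the rest of this section we drop the index $i$. Thus $K$ is a nonempty closed subset of a closed convex set $X$, and $A$ is lower semicontinuous with nonempty values. Let $F(z;t,y)$, for $t,y\in K$ and $z\in A(t)$, be any real function that is upper semicontinuous in $(z,t)$ and satisfies the inequality in (5) with some $m>0$.

We say that $t\in K$ *solves* $F$ if $F(z;t,\cdot)\ge0$ on $K$ for some $z\in A(t)$. The *dual solution set* is

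$$E(F)=\bigl\{c\in X:\ \widehat F(z;t,c)+m\|c-t\|^2\le0\ \text{ for all }t\in K,\ z\in A(t)\bigr\}.\tag{8}$$

The boundary condition for $F$ at $c$ means that for every $\epsilon>0$ some $t\in K$ satisfies $\|t-c\|\le d(c,K)+\epsilon$ and $\widehat F(z;t,c)\ge-\epsilon$ for all $z\in A(t)$. Proposition 2.1 and its proof apply to $F$ without change.

**Lemma 3.1** *Let $x\in E(F)\cap K$, $y\in K$ and $c_\lambda=x+\lambda(y-x)$. Suppose that there are a constant $C$ and points $t_\lambda\in K$, tending to $x$ as $\lambda\downarrow0$, such that $\widehat F(z;t_\lambda,c_\lambda)\ge-C\lambda^2$ for all $z\in A(t_\lambda)$. Then $F(z;x,y)\ge0$ for all $z\in A(x)$.*

*Proof* Given $z\in A(x)$, choose $z_\lambda\in A(t_\lambda)$ with $z_\lambda\to z$. Every minorant $a$ of $F(z_\lambda;t_\lambda,\cdot)$ has $a(x)\le0$ by (8). Therefore

$$a(c_\lambda)=(1-\lambda)a(x)+\lambda a(y)\le\lambda F(z_\lambda;t_\lambda,y).$$

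Taking the supremum over $a$ gives $F(z_\lambda;t_\lambda,y)\ge-C\lambda$. The claim follows by upper semicontinuity. □

**Theorem 3.1** *For $F$ as above, the following hold.*

(i) *$E(F)$ is nonempty, closed and convex.*

(ii) *Let $\Delta:X\times X\to\mathbb R$ be antisymmetric, and continuous and affine in its second variable, with $|\Delta(t,y)|\le D\|y-t\|$. Then $d(c,E(F+\Delta))\le D/m$ for every $c\in E(F)$.*

(iii) *If $t$ solves $F$, then $E(F)=\{t\}$.*

(iv) *If $F$ satisfies the boundary condition at every point of $X$, then $F$ has a unique solution $t$, and $F(z;t,\cdot)\ge0$ for every $z\in A(t)$.*

*Proof* (i) Consider all pairs $(t,a)$ in which $t\in K$ and $a$ is a minorant of $F(z;t,\cdot)$ for some $z\in A(t)$. By (5), Lemma 2.1 applies to this family. The set $E(F)$ is the intersection of the closed convex sets in that lemma.

(ii) The corresponding family for $F+\Delta$ consists of the pairs $(t,a+\Delta(t,\cdot))$. Add the pair $(c,\Delta(c,\cdot))$. The hypothesis of Lemma 2.1 still holds, because $\Delta(c,c)=0$ and

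$$a(c)+\Delta(t,c)+\Delta(c,t)=a(c)\le-m\|c-t\|^2.$$

We obtain $c'\in E(F+\Delta)$ with $m\|c'-c\|^2\le-\Delta(c,c')\le D\|c'-c\|$.

(iii) The zero function is a minorant of $F(z;t,\cdot)$ for some $z\in A(t)$. So every $c\in E(F)$ satisfies $m\|c-t\|^2\le0$.

(iv) Take $x\in E(F)$. The boundary condition at $x$ and (8) give $m\,d(x,K)^2\le\epsilon$ for every $\epsilon>0$, so $x\in K$. For $y\in K$, the boundary condition at $c_\lambda$, with $\epsilon=\lambda^2$, supplies the points $t_\lambda$ required in Lemma 3.1. Uniqueness follows from (iii). □

## 4 Iterative algorithm and convergence analysis

Write $E_i(\omega)=E(F_i^\omega)$, formed with the constant $m_i>0$. By Theorem 3.1(i), the following algorithm is well defined.

**Iterative Algorithm 4.1** Choose any state $\omega^0$ over any $x^0\in X$. Given a state $\omega^n$ over $x^n$:

1. For $i\in I$, let $x_i^{n+1}$ be the metric projection of $x_i^n$ onto $E_i(\omega^n)$.
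2. Let $\omega^{n+1}$ be a $\bigl(1+\frac1{n+1}\bigr)$-successor of $\omega^n$ over $x^{n+1}$.

By Theorem 3.1(iii), the first step returns the solution of the auxiliary system whenever there is one. Otherwise the iterates may leave $K$.

**Theorem 4.1** *Let Assumption (A) hold, let $m_1,m_2>0$, and suppose that the spectral radius $\operatorname{spr}(J)$ is less than $1$.*

(i) *Every sequence generated by Algorithm 4.1 converges strongly to a state $\omega$ over some $x\in X$, with $x_i\in E_i(\omega)$ for $i\in I$. The errors of all components are $O(b^n)$ for every $b\in(\operatorname{spr}(J),1)$.*

(ii) *Suppose that the system satisfies the boundary condition at every point of $X$, or only in a neighborhood of $x$ in $X$. Then $x\in K$, and $\omega$ solves (1) for every choice of $z_i\in A_i(x_i)$.*

(iii) *Suppose instead that $T_i,S_i,B_i$ are single-valued and that (1) has a solution. Then its state is unique and equals $\omega$.*

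*Proof* (i) Put $s^n=(\|x_i^{n+1}-x_i^n\|)_{i\in I}$. For $n\ge1$ we have $x_i^n\in E_i(\omega^{n-1})$. Theorem 3.1(ii), (6) and (7) give

$$s_i^n=d(x_i^n,E_i(\omega^n))\le\frac{D_i(\omega^{n-1},\omega^n)}{m_i}\le\Bigl(1+\frac1n\Bigr)(Js^{n-1})_i.$$

Hence $s^n\le(n+1)J^ns^0=O(b^n)$. By (A4), the increments of $u_i^n,v_i^n,w_i^n$ are also $O(b^n)$. All these sequences therefore converge at the stated rate. Since

$$d(u_i,T_i(x_1))\le\|u_i-u_i^n\|+\delta_i\|x_1^n-x_1\|\to0,$$

and similarly for $v_i$ and $w_i$, the limit $\omega$ is a state. Finally,

$$d(x_i^{n+1},E_i(\omega))\le D_i(\omega^n,\omega)/m_i\to0,$$

so $x_i\in E_i(\omega)$.

(ii) Fix $\theta>1$ with $\theta\operatorname{spr}(J)<1$. For $c\in X$ near $x$ and $\epsilon>0$, let $t\in K$ be the point supplied by the boundary condition. Let $\omega'$ be a $\theta$-successor of $\omega$ over $t$, and put $s=(\|t_j-x_j\|)_{j\in I}$. Adding a continuous affine function commutes with taking the envelope, so

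$$\widehat\Theta_i(\omega',z;c_i)=\widehat F_i^\omega(z;t_i,c_i)+\Delta_i(t_i,c_i).$$

By (3), (6) and (7), for all $z\in A_i(t_i)$,

$$\widehat F_i^\omega(z;t_i,c_i)\ge-\epsilon-\theta m_i(Js)_i\|c_i-t_i\|.\tag{9}$$

First take $c=x$. Since $x_i\in E_i(\omega)$, the left side of (9) is at most $-m_is_i^2$. Thus

$$s_i^2\le\epsilon/m_i+\theta(Js)_i\,s_i.$$

As $\epsilon\to0$, the vector $s$ tends to $\bar s=(d(x_j,K_j))_{j\in I}$. Hence $\bar s\le\theta J\bar s$. Iteration gives $\bar s\le(\theta J)^n\bar s\to0$, and so $x\in K$.

Now fix $i\in I$ and $y\in K_i$. Let $c$ be obtained from $x$ by replacing $x_i$ with $x_i+\lambda(y-x_i)$, and take $\epsilon=\lambda^2$. Because $x\in K$, both $s$ and $\|c_i-t_i\|$ are $O(\lambda)$ as $\lambda\downarrow0$. The right side of (9) is then at least $-C\lambda^2$, with $C$ independent of $\lambda$ and $z$. Lemma 3.1 yields

$$\Theta_i(\omega,z;y)=F_i^\omega(z;x_i,y)\ge0\quad\text{for all }z\in A_i(x_i).$$

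(iii) Let a state $\omega'$ over $x'\in K$ solve (1). Then $E_i(\omega')=\{x_i'\}$ by Theorem 3.1(iii). Since $T_i,S_i,B_i$ are single-valued, (7) holds for $\omega,\omega'$ with $\theta=1$. Theorem 3.1(ii) gives $s\le Js$ for $s=(\|x_j'-x_j\|)_{j\in I}$. Hence $s=0$ and $\omega'=\omega$. □

If the boundary condition is imposed on the auxiliary problems, then affinity and the convex supersets can be dispensed with as well.

**Theorem 4.2** *Let the data be given only on the closed sets $K_i$. Suppose that Assumption (A) and the conditions on $g_i$ hold with $K_i$ in place of $X_i$ and with the word "affine" deleted. Let $m_1,m_2>0$ and $\operatorname{spr}(J)<1$. Suppose that every $F_i^\omega$ satisfies the boundary condition at every point of $H_i$, with envelopes taken on $H_i$.*

*Then every $F_i^\omega$ has a unique solution. Algorithm 4.1, started over a point of $K$, stays over $K$ and converges at the rate in Theorem 4.1(i). Its limit solves (1) for every choice of $z_i\in A_i(x_i)$.*

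*Proof* The estimates (5)–(7) do not use affinity. By Theorem 3.1(iii) and (iv), $E_i(\omega)=\{t\}$, where $t\in K_i$ solves $F_i^\omega$ for every $z\in A_i(t)$. If also $E_i(\omega')=\{t'\}$, then

$$0\le F_i^\omega(z;t,t')+F_i^{\omega'}(z';t',t)\le-m_i\|t-t'\|^2+D_i(\omega,\omega')\|t-t'\|.$$

This estimate replaces Theorem 3.1(ii) in the proof of Theorem 4.1(i). The limit satisfies $x_i\in E_i(\omega)$, which now means that it solves (1). □

We next compare these results with [8]. The proofs there use the continuity of $f_i$ and evaluate $\phi_i$ at differences of points. We therefore read the hypotheses of [8] as including that $f_i$ is continuous and that Assumption $(*)$ of that paper holds on $H_i\times H_i$, with $|\phi_i(x,y)|\le\gamma_i\|x\|\|y\|$.

**Corollary 4.1** *In [8, Theorem 4.1], delete hypothesis (vii) and the compactness hypothesis (viii), both inherited from [8, Theorem 3.1], and delete condition (18). Assume instead that $\alpha_i\ge0$, $\varepsilon_i<\rho_i\varrho_i$, and*

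$$\operatorname{spr}\left(\frac{L_{ij}}{(\varrho_i-\varepsilon_i/\rho_i)\beta_i^2}\right)<1,\tag{10}$$

*where $L_{ij}$ is formed from the constants of [8]. Then the algorithm of [8] is well defined, and its sequences converge to a solution at a linear rate.*

Condition (18) of [8] requires both column sums to be less than $1$ for the larger matrix in which $3\varepsilon_i$ replaces $\varepsilon_i$. The original hypotheses thus imply (10).

*Proof* Both $\phi_i(x,\cdot)$ and $\phi_i(-x,\cdot)=-\phi_i(x,\cdot)$ are convex, so $\phi_i$ is a bounded bilinear form. Change variables as in Remark 2.1. Since $f_i$ is affine, the new constraint sets are closed and convex, and we take them as the sets $X_i$. Assumption (A) holds, with $L_{ij}$ replaced by $L_{ij}/(\beta_i\beta_j)$.

By Remark 2.2, setting $\alpha_i=0$ changes the solutions of neither the system nor the auxiliary problems. The matrix $J$ is then similar to the matrix in (10), through $\operatorname{diag}(\beta_1,\beta_2)$.

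The function $N_i(z,\cdot)$ is finite, convex and upper semicontinuous, hence continuous. So Proposition 2.1(i) applies to the system and to each $F_i^\omega$. By Theorem 3.1, each auxiliary problem has a unique solution, valid for every selection from $A_i$, and the two algorithms generate the same states. Now apply Theorem 4.1(i) and (ii). Since $A_i$ is $\mathcal D$-Lipschitz in [8], the additional Nadler selections $z_i^n$ converge at the same rate to a point of $A_i(x_i)$. □

## 5 Examples and sharpness

In the examples we take $H_2=\{0\}$, drop the index, and consider (2) with $X=H$, $g=0$ and $M=0$. The smallness condition is then $\zeta<\varrho-2\alpha$.

**Example 5.1** Here the perturbation creates a solution. Let $\chi\ge0$ be a $1$-Lipschitz function on $\mathbb R$ that vanishes on $[-2,2]$, and put

$$h(a)=a^4-a^2+\chi(a),\qquad K=\{(a,b)\in\mathbb R^2:b\ge h(a)\}.$$

This set is not prox-regular if $\chi$ has a concave corner. Let $A(x)=\{x\}$ and $\alpha=\frac13$. Let $B=-\Phi$, where $\Phi:\mathbb R^2\to\mathrm{CB}(\mathbb R^2)$ is any $\mathcal D$-Lipschitz mapping with constant $\zeta<\frac13$ and with values in $U=[-\frac16,\frac16]\times[-\frac16,-\frac1{12}]$.

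A unit proximal normal at $x=(a,h(a))$ has the form $e=(p,-1)/\sqrt{1+p^2}$. For $G=x-u$ with $u\in U$,

$$\sqrt{1+p^2}\,\langle-G,e\rangle=p(u_1-a)+h(a)-u_2.$$

If $|a|<2$, then $p=4a^3-2a$, and the right side is at most $\frac14+\frac{|p|}6\le\frac{1+p^2}3$. Also $h(a')\ge h(a)+p(a'-a)-(a'-a)^2$ for all $a'$, so the curvature is at most $2/\sqrt{1+p^2}$. If $|a|\ge2$, then $p\operatorname{sign}a\ge3|a|^3$ and $h(a)\le a^4$, so the right side is negative. Thus (4) holds, and Theorem 4.1 gives a solution.

For $\alpha=0$ there is none. Indeed, $U\subset\operatorname{co}K\setminus K$. The inequality $\langle x-u,y-x\rangle\ge0$ would extend to $y=u$ and force $x=u\notin K$.

**Example 5.2** The smallness condition is sharp, even for compact $K$ and linear data. Let $K$ be the unit circle in $H=\mathbb C$, let $0<2\alpha<\varrho$, and put

$$A(x)=\{(\varrho+\mathrm i)x\},\qquad B(x)=\{-(\varrho-2\alpha)x\}.$$

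Then $\operatorname{spr}(J)=1$ and $G=(2\alpha+\mathrm i)x$. The normals $x$ and $-x$ have curvatures $0$ and $1$, so (4) holds. There is no solution, because $G$ is nowhere normal to the circle. Hence $\operatorname{spr}(J)=1$ cannot be admitted in Theorem 4.1, and the coefficient $2$ in $m_i$ cannot be lowered.

**Example 5.3** The bound in (4) is sharp. Let $2\alpha<\lambda<\varrho$ and $0<s_0<\pi/2$. In $H=\mathbb C$ take

$$K=\{\exp(\mathrm is):|s|\le s_0\},\qquad A(x)=\{\varrho(x-1)+\lambda\},\qquad B=\{0\}.$$

All curvatures are at most $1$. So the left side of (4) is at most $\lambda+\varrho s_0$, which can be made arbitrarily close to $2\alpha$. For the perturbation parameter $\lambda/2$, the point $x=1$ is a solution, and it is unique by Theorem 3.1(iii). A solution for the smaller parameter $\alpha$ would have to be this point. But there the left side of (2) equals $(\alpha-\lambda/2)|y-1|^2$, so no solution exists.

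Some condition at the boundary is needed on every nonconvex set. The proof follows the familiar argument for Chebyshev sets with continuous projection.

**Proposition 5.1** *Let $K\subset H$ be closed and $0\le2\alpha<\varrho$. If for every $u\in H$ some $x\in K$ satisfies $\varrho\langle x-u,y-x\rangle+\alpha\|y-x\|^2\ge0$ for all $y\in K$, then $K$ is convex.*

*Proof* Adding two such inequalities gives $\varrho\langle u-u',x-x'\rangle\ge(\varrho-2\alpha)\|x-x'\|^2$. Thus $u\mapsto x$ is a monotone Lipschitz mapping on $H$. It is therefore maximal monotone, and its range has convex closure [23]. The range is $K$, because every point of $K$ is fixed. □

On prox-regular sets, a single distance can replace the boundary condition. A closed set $K$ is *$r$-prox-regular* if every $t$ with $0<d(t,K)<r$ has a nearest point $y_0\in K$, and $c=y_0+r(t-y_0)/\|t-y_0\|$ satisfies $d(c,K)=r$. See [11] for equivalent definitions and for the link with semiconvexity on which the next proof builds.

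**Theorem 5.1** *Let $0<2\alpha<\varrho\le L$ and $0<\ell<r$. The following are equivalent.*

(i) *For every $r$-prox-regular subset $K$ of a Hilbert space $H$, and every $\varrho$-strongly monotone, $L$-Lipschitz mapping $G:H\to H$ whose zero $x^*$ satisfies $d(x^*,K)\le\ell$, there is $x\in K$ with*
$$\langle G(x),y-x\rangle+\alpha\|y-x\|^2\ge0\quad(y\in K).$$

(ii) $L^2\ell(2r-\ell)\le4\alpha(\varrho-\alpha)r^2$.

*Proof* Assume (ii), and put $\pi(y)=r^2-(\max\{r-d(y,K),0\})^2$. Then

$$\pi(y)=\max\Bigl\{0,\ \sup_{d(c,K)\ge r}\bigl(r^2-\|y-c\|^2\bigr)\Bigr\}.$$

Here "$\ge$" follows from the triangle inequality. Equality is clear if $y\in K$ or $d(y,K)\ge r$, and otherwise it follows from prox-regularity. Thus $\pi+\|\cdot\|^2$ is continuous and convex. By Proposition 2.1(i) and Theorem 3.1(iv), applied on $H$ with $m=\varrho-2\alpha$, there is $t\in H$ such that

$$\langle G(t),y-t\rangle+\alpha\bigl(\pi(y)-\pi(t)+\|y-t\|^2\bigr)\ge0\quad(y\in H).\tag{11}$$

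Since $\pi=0$ on $K$, it suffices to prove $t\in K$.

If $d(t,K)\ge r$, then $\pi$ is maximal at $t$, and (11) gives $G(t)=0$. This contradicts $d(x^*,K)<r$.

Suppose that $0<d(t,K)<r$, and let $y_0,c$ be as in the definition of prox-regularity. Near $t$ we have $\pi(y)\le r^2-(r-\|y-y_0\|)^2$, with equality at $t$. Insert this bound in (11) and differentiate at $y=t$. This gives $G(t)=2\alpha(t-c)$.

Put $R=\|t-c\|\in(0,r)$ and $D=\|t-x^*\|$. Then $2\alpha R\le LD$. Since $\|x^*-c\|\ge r-\ell$, we also have

$$\varrho D^2\le2\alpha\langle t-c,t-x^*\rangle\le\alpha\bigl(R^2+D^2-(r-\ell)^2\bigr).$$

Combining these estimates gives

$$\frac{4\alpha(\varrho-\alpha)}{L^2}\le1-\frac{(r-\ell)^2}{R^2}<\frac{\ell(2r-\ell)}{r^2},$$

which contradicts (ii). Hence $t\in K$.

Conversely, assume (i). Take $K=\{x\in\mathbb C:|x|\ge r\}$ and $G(x)=\Lambda(x-r+\ell)$, where $\operatorname{Re}\Lambda=\varrho$ and $|\Lambda|=L$. Since $G$ has no zero in $K$, a solution satisfies $|x|=r$ and $G(x)=\lambda x$ for some $\lambda>0$. Testing at $y=-x$ gives $\lambda\le2\alpha$. Taking moduli in $(\Lambda-\lambda)x=\Lambda(r-\ell)$, we obtain

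$$L^2\ell(2r-\ell)=\lambda(2\varrho-\lambda)r^2\le4\alpha(\varrho-\alpha)r^2.\qquad\square$$

In this class, therefore, a suitable perturbation guarantees a solution when $\ell<r\bigl(1-\sqrt{1-\varrho^2/L^2}\bigr)$. If $\ell$ exceeds this number, the last example has no solution for any $\alpha$, because $\lambda(2\varrho-\lambda)\le\varrho^2$.

## 6 Conclusion

The quadratic perturbation of [8] leaves convex problems unchanged, but it can compensate for nonconvexity. Under Assumption (A), with $m_i>0$ and $\operatorname{spr}(J)<1$, the dual auxiliary iteration converges for arbitrary closed constraint sets. Its limit is a solution under the boundary condition, and, for single-valued coupling, whenever a solution exists. We make no claim about the cost of the projection step, which may be high for irregular sets. We have not settled whether the boundary condition on the system alone suffices when the coupling terms are given only on $K$.
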